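\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\reals}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\risk}{\mathcal R}
\newcommand{\loss}{\mathcal L}
\newcommand{\sech}{\operatorname{sech}}

\title{Depth Multiplies the Exponent: Optimal Convergence Guarantees\\ for Deep Networks without Norm Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual convergence guarantees for training deep networks bound the cost of reaching an $\eps$-stationary point by a fixed power of $1/\eps$. They rest on bounds on the weights, the smoothness or the gradient noise that unconstrained networks do not satisfy. We determine the optimal guarantee without these assumptions. For networks with $\tau$ layers, reaching an $\eps$-stationary point of the risk that is no worse than the initial point takes $\eps^{-2\tau}$ samples in the worst case, up to logarithmic factors. The lower bound applies to every algorithm. It holds for a tanh network with one input and at most two units per layer, on a classification problem that does not depend on $\eps$ and whose only unknown is the bias of one coin. Gradient descent attains the bound. The same exponent $2\tau$ is optimal for the number of exact gradients needed on general chains of computations.
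\end{abstract}

\section{Introduction}
Optimization algorithms for deep networks are commonly compared through the cost of reaching a point where the gradient has norm at most $\eps$. For smooth objectives and bounded gradient noise this cost is well understood. It is $\eps^{-2}$ with exact gradients, $\eps^{-4}$ with stochastic gradients and $\eps^{-3}$ with variance reduction \cite{ghadimi,fang,carmon,arjevani}. If only samples are counted, uniform convergence of gradients on a fixed ball gives $\eps^{-2}$ \cite{mei,foster18}, and this many samples are needed even for convex problems \cite{foster19}. The exponents of gradient descent and stochastic gradient descent persist under relaxed smoothness conditions designed with deep networks in mind \cite{zhang,li}.

Roulet and Harchaoui \cite{rh} asked how the architecture of a network enters such guarantees. They estimate the smoothness of a network layer by layer on a ball of weights, so that the depth affects the constant in front of $\eps^{-2}$. Without constraints, their guarantee involves the smoothness on the initial sub-level set, which can be infinite. Simple networks are known to violate global smoothness assumptions \cite{patel}, and their weights can diverge during training \cite{soudry,lyu}. Mu and Klabjan \cite{mu} prove that gradient descent still converges if its step-sizes decrease polynomially with the norm of the weights, with a degree that grows with the depth; see also \cite{wang}. Soleymani et al.\ \cite{soleymani} show that Lipschitz constants can grow with the depth despite normalization. These results leave open whether a better algorithm could avoid the badly behaved regions and recover the classical exponents.

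We show that no algorithm can. With $n$ samples, the smallest gradient norm that can be guaranteed on networks with $\tau$ layers is
\[
n^{-1/(2\tau)},
\]
up to logarithmic factors. The reason is that a simple data distribution can push every layer to amplify its input, until each layer after the first has a gain of about $1/\eps$. These gains multiply. Every $\eps$-stationary point with small risk then encodes a parameter of the distribution to precision about $\eps^\tau$. To our knowledge this is the first lower bound for stationarity on a neural network whose exponent grows with the depth. The matching upper bound combines known arguments; the lower bounds are the contribution of this paper.

In Sec.~\ref{sec:pb}, we define the networks, the objectives and the oracles. In Sec.~\ref{sec:optim}, we state the upper bound and the matching lower bounds, with and without weight decay. In Sec.~\ref{sec:sens}, we present the inequality between the gradient of the risk and the gain of the network on which the main lower bound rests. In Sec.~\ref{sec:appli}, we apply it to gradient descent with exact gradients and to stochastic gradient methods on networks of any width. The notations and the proofs are in the Appendix.

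\section{Problem formulation}\label{sec:pb}
\subsection{Deep network architecture}
We use the model of \cite{rh}. A network of depth $\tau\ge2$ with parameters $u=(u_1;\ldots;u_\tau)\in\reals^p$ maps an input $x_0$ to $f(x_0,u)=x_\tau$ through the chain of computations
\begin{equation}\label{eq:chain}
x_t=a_t(b_t(x_{t-1},u_t)),\qquad b_t(x,u_t)=B_t(x,u_t)+B_t^uu_t+B_t^xx+B_t^0,\qquad t=1,\ldots,\tau .
\end{equation}
Here $B_t$ is bilinear, $B^u_t$ and $B^x_t$ are matrices, and $B^0_t$ is a vector. We assume that their norms and $\|a_t(0)\|$ are at most a constant $A$, and that $a_t$ is $A$-Lipschitz continuous and $A$-smooth. Fully connected networks with the tanh activation and a linear output layer satisfy these assumptions with $A=1$, whatever their widths.

\subsection{Objectives}
Given a distribution $P$ of labeled inputs and a weight decay parameter $\lambda\in[0,1]$, the objective is
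\begin{equation}\label{eq:obj}
F(u)=\risk(u)+\lambda\|u\|^2,\qquad \risk(u)=\mathbb E_{(x,y)\sim P}\,h(f(x,u),y).
\end{equation}
We assume that $\|x\|\le A$ and that $h(\cdot,y)$ is non-negative, $A$-Lipschitz continuous and $A$-smooth. The main example is the logistic loss $h(z,y)=\loss(yz)$, where $\loss(s)=\log(1+e^{-s})$ and $y\in\{-1,1\}$. The parameters are unconstrained, and the main case is $\lambda=0$.

\begin{definition}
Given an initial point $u^0$, an \emph{$\eps$-solution} is a point $u$ such that $\|\nabla F(u)\|\le\eps$ and $F(u)\le F(u^0)$.
\end{definition}

Descent methods satisfy the second condition automatically. Some such condition is needed, since a tanh network with zero weights and a tuned output bias is always stationary.

\subsection{Oracles}
An algorithm with $n$ \emph{samples} is any randomized measurable function of $n$ independent draws from $P$. Its computations are not restricted. This covers stochastic gradient, adaptive, variance-reduced, Gauss-Newton and Newton methods, with any number of passes over the data.

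An algorithm with an \emph{exact oracle} can query the value and the derivatives of $F$ at points of its choice. In that case we count the queries.

\section{Optimization complexity}\label{sec:optim}
\subsection{Convergence rate to a stationary point}
A gradient descent travels a distance $\mathcal O(1/\eps)$ before it meets an $\eps$-stationary point. It therefore suffices to apply the estimates of \cite{rh} on a ball of that radius.

\begin{theorem}\label{thm:upper}
Consider problem~\eqref{eq:obj} with $F(u^0)\le\Delta$. Let $\eps,\delta\in(0,1/2]$ and $\bar\eps=\eps+\sqrt\lambda$. Gradient descent on the empirical objective, with a constant step-size and early stopping, finds an $\eps$-solution with probability at least $1-\delta$ using
\[
\mathcal O\left(\frac{p\log(1/\eps)+\log(1/\delta)}{\eps^{2}\,\bar\eps^{\,2\tau-2}}\right)\ \text{samples}
\qquad\text{and}\qquad
\mathcal O\left(\frac1{\eps^{2}\,\bar\eps^{\,2\tau-2}}\right)\ \text{iterations}.
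\]
The same number of iterations suffices with an exact oracle. The constants depend only on $\tau$, $A$, $\Delta$ and $\|u^0\|$.
\end{theorem}

\subsection{Lower bound on the number of samples}
We now fix a network and a family of distributions. The network has a scalar input, two units without bias in the first layer, and one unit in each other layer:
\begin{equation}\label{eq:net}
\begin{aligned}
z_2(x)&=v_1\tanh(\omega_1x)+v_2\tanh(\omega_2x)+\beta_2,\\
z_t(x)&=w_t\tanh(z_{t-1}(x))+\beta_t\quad\text{for }t=3,\ldots,\tau,\qquad f(x,u)=z_\tau(x).
\end{aligned}
\end{equation}
All its $2\tau+1$ parameters are trained. For $\eta\in I=[0.49,0.51]$, the distribution $P_\eta$ has the following atoms, where $k$ ranges over the positive integers.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cc|cccc|c}
x&3&3&-5&1&2&4&3+2^{-k}\\ \hline
y&+1&-1&-1&+1&-1&+1&+1\\ \hline
\text{mass}&\frac\eta2&\frac{1-\eta}2&\frac1{10}&\frac1{10}&\frac1{10}&\frac1{10}&\frac1{10k(k+1)}
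\end{array}
\]
The label at $x=3$ is thus a coin with bias $\eta$, and all other labels are deterministic. We denote by $\risk_\eta$ and $F_\eta$ the logistic risk and the objective under $P_\eta$. The risk is always larger than $0.3464$, and bounded weights come close to this value.

\begin{lemma}\label{lem:init}
For every $\tau\ge2$ there is a point $u^0$, with entries bounded by an absolute constant, such that $\risk_\eta(u^0)\le0.347$ for all $\eta\in I$.
\end{lemma}

Our main result is that reaching stationarity at this level of risk is expensive.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $\tau\ge2$, $\eps>0$ and $\lambda\ge0$, with $\bar\eps=\eps+\sqrt\lambda\le1/2$. Draw $\eta$ uniformly from $I$, and let $\hat u$ be the output of any algorithm with $n\ge1$ samples from $P_\eta$. Then
\[
\mathbb P\Big(F_\eta(\hat u)\le0.35\ \text{ and }\ \|\nabla F_\eta(\hat u)\|\le\eps\Big)\le\sqrt n\;\eps\,\Big(C\tau^2\,\bar\eps\,\log^2(1/\bar\eps)\Big)^{\tau-1}.
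\]
\end{theorem}

The distributions do not depend on $\eps$ or $n$. We therefore obtain both the worst-case complexity and a slow rate on individual problems.

\begin{corollary}\label{cor:rate}
Fix $\tau\ge2$, and consider the network~\eqref{eq:net} with the logistic loss and the point $u^0$ of Lemma~\ref{lem:init}.
\begin{enumerate}[label=(\roman*),nosep]
\item Suppose that $\lambda\|u^0\|^2\le0.003$ and $\bar\eps\le1/2$. The number of samples needed to find an $\eps$-solution with probability $2/3$, for every distribution with inputs in $[-5,5]$, is
\[
\widetilde\Theta\big(\eps^{-2}(\eps+\sqrt\lambda)^{-(2\tau-2)}\big),\qquad\text{which is }\widetilde\Theta(\eps^{-2\tau})\text{ for }\lambda=0.
\]
\item Let $\hat u_n$ be the output of any algorithm after $n$ samples. For almost every $\eta\in I$, almost surely, all but finitely many $n\in\{2,4,8,\ldots\}$ satisfy
\[
\risk_\eta(\hat u_n)>0.35\qquad\text{or}\qquad\|\nabla\risk_\eta(\hat u_n)\|>\frac{n^{-1/(2\tau)}}{\log^2n}.
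\]
\end{enumerate}
\end{corollary}

\paragraph{Remarks.}
\begin{enumerate}
\item From three layers on, the bound exceeds $\eps^{-4}$. The classical rate of stochastic gradient descent can then be attained on this family only by ending at a higher risk than that of $u^0$. This holds for every initialization, step-size rule and preconditioner.
\item Weight decay restores the exponent $2$ when $\eps\le\sqrt\lambda$. Its price is a factor $\lambda^{-(\tau-1)}$, which no algorithm avoids.
\item The result concerns the norm of the gradient, which is the quantity that these convergence guarantees control. It is not a lower bound on the excess risk.
\end{enumerate}

\subsection{Lower bound on the number of exact gradients}
On the family $P_\eta$, one exact gradient reveals $\eta$. To obtain a lower bound for all algorithms with an exact oracle, we use the full class~\eqref{eq:chain}--\eqref{eq:obj}, which allows non-convex losses as in \cite{rh}.

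\begin{theorem}\label{thm:exact}
For every $\tau\ge2$ there is a constant $A$ such that the following holds. Consider the problems~\eqref{eq:obj} in arbitrary dimension with $\lambda=0$, $\|u^0\|\le A$ and $F(u^0)\le A$. A randomized algorithm that finds an $\eps$-solution of each of them with probability $2/3$ makes $\Omega(\eps^{-2\tau})$ calls to the exact oracle in the worst case.
\end{theorem}

The proof shows that reaching accuracy $\eps$ at depth $\tau$ is as hard as reaching accuracy $24\tau\eps^\tau$ on an arbitrary smooth function. With Theorem~\ref{thm:upper}, gradient descent is optimal on this class up to a factor that depends only on $\tau$.

\section{Sensitivity estimates}\label{sec:sens}
The estimates of \cite{rh} bound the sensitivity of a network from above by a product of factors, one per layer. We bound these factors from below at approximately stationary points. For the network~\eqref{eq:net}, define the gains of the layers at the input $x=3$, and their product, by
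\[
\kappa_2=\max\{|v_1|,|v_2|\},\qquad\kappa_t=|w_t|\big(1-\tanh^2z_{t-1}(3)\big)\quad\text{for }t\ge3,\qquad G(u)=\prod_{t=2}^\tau\kappa_t .
\]

\begin{proposition}\label{prop:gain}
There are absolute constants $c,c_1>0$ such that, for every $\eta\in I$ and every $u$ with $\risk_\eta(u)\le0.35$,
\begin{enumerate}[label=(\roman*)]
\item $G(u)>1/25$ and $\|\nabla_uf(3,u)\|\ge G(u)/40$;
\item $\displaystyle\|\nabla\risk_\eta(u)\|\ge\frac{c}{G(u)^{1/(\tau-1)}\log^2(50\,G(u))}$;
\item if $\|\nabla\risk_\eta(u)\|\le\eps\le1/2$, then $G(u)\ge\Gamma(\eps)^{\tau-1}$, where $\displaystyle\Gamma(\eps)=\frac{c_1}{\tau^2\,\eps\log^2(1/\eps)}$.
\end{enumerate}
\end{proposition}

The proposition holds on the whole sub-level set, including points with very large weights or saturated units. Each part of the distribution has a role in the proof.
\begin{enumerate}
\item The coin and the atoms at $2$ and $4$ force the output to pass from negative to positive values, with $x=3$ inside the transition.
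\item The atoms $3+2^{-k}$ reward a sharper transition. One of them always lies inside it, and its mass is only logarithmically small in the width of the transition.
\item The atoms at $-5$ and $1$ force the weights of the first layer to be bounded. The sharpness must then come from the later layers.
\end{enumerate}
Each layer $t\ge2$ can sharpen the transition along a direction of norm $\mathcal O(1+\kappa_t)$ that leaves $f(3,u)$ unchanged to first order and increases every other margin. Stationarity thus requires every $\kappa_t$ to be large. Testing the gradient against a scaling direction is familiar from homogeneous networks \cite{lyu}. A tanh network is not homogeneous, and we use instead the identity $\tanh'=1-\tanh^2$ and a distortion bound from one-dimensional dynamics \cite{demelo}.

Theorem~\ref{thm:main} then follows from the identity
\begin{equation}\label{eq:diff}
\nabla F_\eta(u)-\nabla F_{\eta'}(u)=-\tfrac12(\eta-\eta')\,\nabla_uf(3,u),
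\end{equation}
which holds because $\loss(s)-\loss(-s)=-s$. When $\lambda=0$, a given $u$ with small risk can be $\eps$-stationary only for $\eta$ in an interval of length about $\eps^\tau$. On the other hand, $n$ samples locate $\eta$ only to within $n^{-1/2}$.

\section{Application}\label{sec:appli}
In this section $\lambda=0$.

\subsection{Gradient descent}
The step-size of Theorem~\ref{thm:upper} comes from a worst-case smoothness estimate. Replacing this estimate with the true local smoothness does not improve the exponent, even on a single tanh problem. Denote by $L(u)$ the smoothness constant of $\risk_\eta$ on the unit ball centered at $u$.

\begin{proposition}\label{prop:gd}
Fix $\tau\ge2$, $\eta\in I$, $\alpha>0$ and any $u^0$ with $\risk_\eta(u^0)\le0.347$. Let $u^{k+1}=u^k-\gamma_k\nabla\risk_\eta(u^k)$, with step-sizes such that
\[
0<\gamma_k\le2/L(u^k),\qquad\risk_\eta(u^{k+1})\le\risk_\eta(u^k)-\alpha\gamma_k\|\nabla\risk_\eta(u^k)\|^2 .
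\]
As $\eps\to0$, an iterate with $\|\nabla\risk_\eta(u^K)\|\le\eps$ has index $K=\Omega\big(\eps^{-2\tau}/\log^{8\tau-4}(1/\eps)\big)$.
\end{proposition}

\subsection{Variations of the architecture}
\paragraph{One unit per layer.}
The special first layer of~\eqref{eq:net} only serves to handle algorithms that output superpolynomially large weights. Consider instead the plain network with one unit per layer and all biases,
\begin{equation}\label{eq:net1}
z_1(x)=w_1x+\beta_1,\qquad z_t(x)=w_t\tanh(z_{t-1}(x))+\beta_t\quad\text{for }t=2,\ldots,\tau,\qquad f(x,u)=z_\tau(x).
\end{equation}
Let $P'_\eta$ be obtained from $P_\eta$ by moving the atom at $-5$ to $2$ and the atom at $1$ to $4$. Let $\risk'_\eta$ be the corresponding logistic risk.

\begin{proposition}\label{prop:plain}
Lemma~\ref{lem:init} holds for $\risk'_\eta$. Moreover, there is an absolute constant $C$ such that, if $M\ge2$ and $C\tau^2\eps\log^2M\le1$, then for $\eta$ uniform on $I$ and any algorithm with $n\ge1$ samples from $P'_\eta$,
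\[
\mathbb P\Big(\|\hat u\|\le M,\ \ \risk'_\eta(\hat u)\le0.35,\ \ \|\nabla\risk'_\eta(\hat u)\|\le\eps\Big)\le\sqrt n\;\eps\,\big(C\tau^2\eps\log^2M\big)^{\tau-1}.
\]
\end{proposition}

\paragraph{Arbitrary widths.}
Every fully connected tanh network of depth $\tau$ with biases and a scalar output contains~\eqref{eq:net1} as a path. Set all other parameters and all other input coordinates to zero. A unit off the path then has zero activation and zero outgoing weights, so every sample gradient vanishes off the path. Stochastic gradient descent with momentum or clipping, and Adam, keep these parameters at zero. If their steps have length polynomial in $n$, Prop.~\ref{prop:plain} limits them to the rate $n^{-1/(2\tau)}$, up to logarithmic factors, for any widths.

This last statement is restricted to such methods and initializations. We do not know whether the lower bound for \emph{all} algorithms holds for every choice of widths.

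\clearpage
\appendix
\section{Notations}
Norms are Euclidean, or induced by the Euclidean norm, and $\log$ is the natural logarithm. A function is $L$-smooth if its derivative is $L$-Lipschitz continuous. The notation $\widetilde\Theta$ hides constants and powers of $\log(1/\eps)$ that depend on $\tau$. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $f(x)$ for $f(x,u)$ when $u$ is fixed, and $\partial_\xi$ for the derivative with respect to $u$ in the direction $\xi$. For the networks~\eqref{eq:net} and~\eqref{eq:net1}, $\Phi_t:\reals\to\reals$ is the map from $z_t$ to the output, so that $f(x)=\Phi_t(z_t(x))$.

\section{Upper bound proofs}
In this section, constants may depend on $\tau$ and $A$.

\begin{lemma}\label{lem:smooth}
There is $C_0\ge1$ such that, for every $R\ge1$ and every sample $(x,y)$, the function $u\mapsto h(f(x,u),y)$ is $C_0R^{\tau-1}$-Lipschitz continuous and $C_0R^{2\tau-2}$-smooth on the ball $\|u\|\le R$.
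\end{lemma}
\begin{proof}
This is the forward recursion of \cite[Sec.~4]{rh}. Let $m_t$, $\ell_t$ and $L_t$ be the supremum norm, the Lipschitz constant and the smoothness constant of $u\mapsto x_t$ on the ball. We have $m_0\le A$ and $\ell_0=L_0=0$. The chain rule gives
\[
m_t=\mathcal O(Rm_{t-1}+R),\quad \ell_t=\mathcal O(R\ell_{t-1}+m_{t-1}+1),\quad L_t=\mathcal O\big(RL_{t-1}+\ell_{t-1}+(R\ell_{t-1}+m_{t-1}+1)^2\big).
\]
By induction $m_t=\mathcal O(R^t)$, $\ell_t=\mathcal O(R^{t-1})$ and $L_t=\mathcal O(R^{2t-2})$. The composition with $h$ is $A\ell_\tau$-Lipschitz continuous and $A(L_\tau+\ell_\tau^2)$-smooth.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set
\[
R=1+\min\big\{\|u^0\|+8\Delta/\eps,\ \sqrt{\Delta/\lambda}\big\}=\mathcal O(1/\bar\eps),\qquad\ell=C_0R^{\tau-1},\qquad L=(C_0+2)R^{2\tau-2},
\]
where the second term of the minimum is omitted if $\lambda=0$. On the ball of radius $R$, the objective $F$ and its empirical version $\hat F$ are $L$-smooth and their gradients have norm at most $L$.

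We first apply the covering argument for gradients \cite{mei}. Take an $\eps/(16L)$-net of the ball with at most $(48LR/\eps)^p$ points, and a $1/2$-net of the unit sphere with at most $5^p$ points. For $u$ and $\xi$ in these nets, Hoeffding's inequality shows that $\langle\xi,\nabla\hat F(u)-\nabla F(u)\rangle>\eps/16$ has probability at most $\exp(-n\eps^2/(512\ell^2))$. Suppose that
\[
n\ge512\,\ell^2\eps^{-2}\big(p\log(240LR/\eps)+\log(1/\delta)\big).
\]
With probability at least $1-\delta$, the norm $\|\nabla\hat F-\nabla F\|$ is then at most $\eps/8$ on the first net, hence at most $\eps/4$ on the ball. We work on this event. With an exact oracle we take $\hat F=F$.

Let $g_k=\nabla\hat F(u^k)$. The algorithm stops if $\|g_k\|\le3\eps/4$ and otherwise sets $u^{k+1}=u^k-g_k/L$. We show by induction that $\|u^k\|\le R-1$. This holds for $k=0$, since $\lambda\|u^0\|^2\le\Delta$. If it holds for $k$ and the algorithm does not stop, the step has length at most $1$ and stays in the ball. Since $\eps/4\le\|g_k\|/3$,
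\[
F(u^k)-F(u^{k+1})\ge\frac1L\Big(\frac{\|g_k\|^2}2-\frac{\eps\|g_k\|}4\Big)\ge\frac{\|g_k\|^2}{6L}\ge\frac\eps8\|u^{k+1}-u^k\|.
\]
Summing and using $F\ge0$ gives $\|u^{k+1}-u^0\|\le8\Delta/\eps$. We also have $\lambda\|u^{k+1}\|^2\le F(u^{k+1})\le\Delta$, which completes the induction. The same inequality shows that the algorithm makes at most $11L\Delta/\eps^2$ steps. Its last iterate satisfies $\|\nabla F\|\le\eps$ and $F\le F(u^0)$.
\end{proof}

\section{Sensitivity computations}
\subsection{Points with small risk}
\begin{proof}[Proof of Lemma~\ref{lem:init}]
Since $\tanh s=s-s^3/3+\mathcal O(s^5)$, the functions
\[
\psi_\omega(x)=\frac{(2-\frac{63}2\omega^2)\tanh(\omega x)-\tanh(2\omega x)}{2\omega^3}
\]
converge to $x^3-\frac{63}4x$ as $\omega\to0$, uniformly on $[-5,5]$ together with their first derivatives. Hence $\psi_\omega(x)-\psi_\omega(3)$ converges in the same sense to $(x+\frac92)(x-\frac32)(x-3)$. This cubic is negative at $-5$ and $2$, is positive at $1$, and has a positive derivative on $[3,4]$. For a fixed small $\omega$, the function $z_2=\psi_\omega-\psi_\omega(3)$ therefore satisfies $yz_2(x)>0$ at every atom with $x\ne3$.

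Take $w_t=2$ and $\beta_t=0$ for $t\ge3$, and then multiply the parameters of the last layer by $N>0$. We have $f(3)=0$. Since $|2\tanh z|\ge\min\{|z|,1\}$, the other atoms satisfy $yf(x)\ge N\min\{|\psi_\omega(x)-\psi_\omega(3)|,1\}$. By dominated convergence, the risk tends to $\frac12\log2<0.347$ as $N\to\infty$, uniformly in $\tau$ and $\eta$.
\end{proof}

\begin{lemma}\label{lem:level}
If $\eta\in I$ and $\risk_\eta(u)\le0.35$, then $|f(3)|<1$, and $yf(x)>3$ at the atoms $x\in\{-5,1,2,4\}$.
\end{lemma}
\begin{proof}
The contribution of $x=3$ to the risk is at least $\frac12(\loss(|f(3)|)+0.49|f(3)|)$, which exceeds $0.4$ when $|f(3)|\ge1$. This contribution is also at least half the binary entropy of $\eta$, hence larger than $0.3464$. Each atom of mass $1/10$ therefore has a loss smaller than $0.036$, whereas $\loss(3)>0.048$.
\end{proof}

In the rest of this section we fix $\eta\in I$ and $u$ with $\risk_\eta(u)\le0.35$. As $f$ is not constant, no $w_t$ vanishes. Changing the signs of the incoming parameters and the outgoing weight of a unit, or swapping the two units of the first layer, is an isometry of the parameter space that preserves $f$ and the gains. We may thus assume that
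\[
w_3,\ldots,w_\tau>0,\qquad0\le\omega_1\le\omega_2 .
\]
Every $\Phi_t$ then has a positive derivative. We write $\psi(x)=v_1\tanh(\omega_1x)+v_2\tanh(\omega_2x)$.

\subsection{First layer}
\begin{lemma}\label{lem:first}
We have $0<\omega_1<1$, $\omega_1<\omega_2<3$ and $0<-v_2<v_1$. The function $\psi$ is strictly increasing on $[3,4]$, and
\begin{equation}\label{eq:doubling}
\psi(3+s/2)-\psi(3)\ge c\,\big(\psi(3+s)-\psi(3)\big)\qquad\text{for }0<s\le1.
\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:level} gives $\psi(2)<\psi(3)<\psi(1)$ and $\psi(-5)<\psi(1)$. So $\psi$ is not monotone, which implies $0<\omega_1<\omega_2$ and $v_2\ne0$. Write
\[
\psi'(x)=\sech^2(\omega_1x)\,\big(v_1\omega_1+v_2\omega_2\varphi(x)\big),\qquad\varphi(x)=\frac{\cosh^2(\omega_1x)}{\cosh^2(\omega_2x)} .
\]
For $x>0$,
\begin{equation}\label{eq:phi}
-\varphi'(x)=2\varphi(x)\int_{\omega_1}^{\omega_2}\big(\tanh(\omega x)+\omega x\sech^2(\omega x)\big)\,d\omega>0 .
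\end{equation}
The second factor of $\psi'$ is thus strictly monotone on $(0,\infty)$. It is negative at some point of $(1,2)$ and positive at some point of $(2,3)$. Hence $v_2<0<v_1$, and there is $m\in(1,3)$ such that $\psi'<0$ on $(0,m)$ and $\psi'>0$ on $(m,\infty)$.

In particular $\psi'(1)<0$ and $\psi(1)<\psi(0)=0$. As $\psi$ is odd, $\psi(5)=-\psi(-5)>-\psi(1)>0$. The inequalities $\psi'(1)<0$ and $\psi(5)>0$ read
\[
v_1\omega_1\sech^2\omega_1<|v_2|\omega_2\sech^2\omega_2,\qquad v_1\tanh(5\omega_1)>|v_2|\tanh(5\omega_2).
\]
The second gives $v_1>|v_2|$. Their quotient gives $\chi(\omega_1)<\chi(\omega_2)$, where $\chi(\omega)=\omega\sech^2(\omega)/\tanh(5\omega)$. The function $\chi$ is decreasing on $[1,\infty)$, so $\omega_1<1$. Then $\chi(\omega_2)>\chi(\omega_1)\ge\sech^2(1)/5>0.08$. Since $\chi(3)<0.03$, we get $\omega_2<3$.

With these bounds, \eqref{eq:phi} gives $-\varphi'(x)\asymp\omega_2^2-\omega_1^2$ on $[1,4]$. For $x\in[3,4]$ it follows that
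\[
\psi'(x)=\sech^2(\omega_1x)\,|v_2|\omega_2\,\big(\varphi(m)-\varphi(x)\big)\asymp D\,(x-m),\qquad D=|v_2|\omega_2(\omega_2^2-\omega_1^2).
\]
Hence $\psi(3+s)-\psi(3)\asymp Ds(3-m+s/2)$. Halving $s$ divides the right-hand side by at most $4$, which proves~\eqref{eq:doubling}.
\end{proof}

\subsection{Later layers}
The next lemma is a case of the real Koebe principle \cite{demelo}. Its constant does not depend on the weights or on the depth.

\begin{lemma}\label{lem:koebe}
If $\Phi_t(z)$ and $\Phi_t(z')$ belong to $[-2,2]$, then $\Phi_t'(z')\le25\,\Phi_t'(z)$.
\end{lemma}
\begin{proof}
For a smooth $\phi$ with $\phi'>0$, the Schwarzian derivative $S\phi=\phi'''/\phi'-\frac32(\phi''/\phi')^2$ satisfies
\[
S(\phi_1\circ\phi_2)=(S\phi_1\circ\phi_2)\,(\phi_2')^2+S\phi_2,\qquad\big((\phi')^{-1/2}\big)''=-\tfrac12(\phi')^{-1/2}\,S\phi .
\]
It equals $0$ for affine maps and $-2$ for $\tanh$. The first identity gives $S\Phi_t\le0$, and then $S(\Phi_t^{-1})\ge0$. By the second identity, $(\Phi_t'\circ\Phi_t^{-1})^{1/2}$ is concave on the range of $\Phi_t$. This range contains $[-3,3]$ by Lemma~\ref{lem:level}. A positive concave function on $[-3,3]$ varies by a factor of at most $5$ on $[-2,2]$.
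\end{proof}

By Lemmas~\ref{lem:level} and~\ref{lem:first}, there is a unique $s_*\in(0,1)$ such that $f(3+s_*)=f(3)+1$. It measures the width of the transition.

\begin{lemma}\label{lem:sharpen}
For every $t\in\{2,\ldots,\tau\}$,
\[
\|\nabla\risk_\eta(u)\|\ge\frac c{(1+\kappa_t)\log^2(2/s_*)} .
\]
\end{lemma}
\begin{proof}
We first construct a direction $\xi$ with $\|\xi\|\le2(1+\kappa_t)$ and a positive function $q$ such that
\begin{equation}\label{eq:direction}
\partial_\xi f(x)=\Phi_t'(z_t(x))\,\big(z_t(x)-z_t(3)\big)\,q(x).
\end{equation}
For $t=2$, let $\xi$ have the entries $(v_1,v_2,-\psi(3))$ in the coordinates $(v_1,v_2,\beta_2)$, and zeros elsewhere. Each entry is at most $\kappa_2$ in absolute value, and~\eqref{eq:direction} holds with $q=1$.

For $t\ge3$, write $a=\tanh z_{t-1}(x)$ and $a_0=\tanh z_{t-1}(3)$. Let $\xi$ have the entries $(-a_0,\kappa_t)$ in the coordinates $(\beta_{t-1},w_t)$, and zeros elsewhere. Then
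\[
\partial_\xi z_t(x)=-a_0w_t(1-a^2)+w_t(1-a_0^2)\,a=w_t(a-a_0)(1+a_0a),
\]
so~\eqref{eq:direction} holds with $q=1+a_0a>0$.

We have $\partial_\xi f(3)=0$. At every other atom, $\partial_\xi f(x)$ has the sign of $f(x)-f(3)$, which is the label $y$ by Lemmas~\ref{lem:level} and~\ref{lem:first}. Consequently
\begin{equation}\label{eq:coherent}
-\langle\nabla\risk_\eta(u),\xi\rangle=\mathbb E\big[\,|\loss'(yf(x))|\,|\partial_\xi f(x)|\,\big].
\end{equation}

We keep a single atom in this expectation. Let $k=\lceil\log_2(1/s_*)\rceil\ge1$ and $x_*=3+2^{-k}\in[3+s_*/2,3+s_*]$. The mass of $x_*$ is at least $c/\log^2(2/s_*)$. On $[3,3+s_*]$ the function $f$ takes values in $[-1,2]$, so $|\loss'(f(x_*))|\ge1/(1+e^2)$. Lemma~\ref{lem:koebe} for $\Phi_2$ and~\eqref{eq:doubling} give
\[
f(x_*)-f(3)\ge c\,\big(f(3+s_*)-f(3)\big)=c .
\]
Lemma~\ref{lem:koebe} for $\Phi_t$ and the mean value theorem then give $\Phi_t'(z_t(x_*))(z_t(x_*)-z_t(3))\ge c$.

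It remains to bound $q(x_*)$ from below when $t\ge3$. If $a_0a\ge0$ at $x_*$, then $q(x_*)\ge1$. Otherwise $0$ lies between $z_{t-1}(3)$ and $z_{t-1}(x_*)$, so $\Phi_{t-1}(0)\in[-1,2]$. Evaluate the identity
\[
w_t(1-\tanh^2z)=\Phi'_{t-1}(z)\big/\Phi_t'(w_t\tanh z+\beta_t)
\]
at $z=0$ and at $z=z_{t-1}(3)$. Applying Lemma~\ref{lem:koebe} to the numerator and the denominator gives $1-a_0^2\ge1/625$. Hence $q(x_*)\ge1-|a_0|\ge1/1250$.

The right-hand side of~\eqref{eq:coherent} is therefore at least $c/\log^2(2/s_*)$. Dividing by $\|\xi\|$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
By Lemma~\ref{lem:first} we have $\kappa_2=v_1$, so $G=v_1\Phi_2'(z_2(3))$. We also have $\psi'\le v_1\omega_1\le v_1$. Lemma~\ref{lem:koebe} gives
\begin{equation}\label{eq:width}
1=f(3+s_*)-f(3)\le25\,\Phi_2'(z_2(3))\,v_1s_*=25\,Gs_* .
\end{equation}
Thus $G>1/25$. Moreover $\partial f(3)/\partial\omega_1=3G\sech^2(3\omega_1)\ge3G\sech^2(3)\ge G/40$. This proves (i).

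Some $t$ satisfies $\kappa_t\le G^{1/(\tau-1)}$. Since $G^{1/(\tau-1)}\ge1/25$, this $t$ has $1+\kappa_t\le26\,G^{1/(\tau-1)}$. By~\eqref{eq:width}, $2/s_*\le50G$. Lemma~\ref{lem:sharpen} now gives (ii).

For (iii), take $c_1\le1$, so that $\Gamma(\eps)\le1/\eps$. If $G\ge\eps^{-(\tau-1)}$ there is nothing to prove. Otherwise $\log(50G)\le4\tau\log(1/\eps)$, and (ii) gives $G^{1/(\tau-1)}\ge c/(16\tau^2\eps\log^2(1/\eps))$.
\end{proof}

\section{Lower bound proofs}
\subsection{Samples}
\begin{lemma}\label{lem:coin}
Associate with each $u$ a set $J(u)\subset I$ of diameter at most $D$, such that the relation $\eta\in J(u)$ is measurable. For $\eta$ uniform on $I$ and any algorithm with $n\ge1$ samples from $P_\eta$ or $P'_\eta$, we have $\mathbb P(\eta\in J(\hat u))\le200\,D\sqrt n$.
\end{lemma}
\begin{proof}
Condition on the internal randomness of the algorithm and on the $n$ inputs. These are independent of $\eta$. Let $m\le n$ be the number of inputs equal to $3$. The output is then a function of their labels $y\in\{-1,1\}^m$. If $k(y)$ denotes the number of positive labels, the conditional probability is
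\[
50\sum_y\int_{J(\hat u(y))}\eta^{k(y)}(1-\eta)^{m-k(y)}\,d\eta\le50D\sum_{k=0}^m\binom mk\max_{\eta\in[0,1]}\eta^k(1-\eta)^{m-k}.
\]
The last sum is Shtarkov's sum \cite{shtarkov}. By Stirling's formula, its terms with $0<k<m$ are at most $\sqrt{m/(2\pi k(m-k))}$. By convexity, $\sum_{0<k<m}(k(m-k))^{-1/2}\le\int_0^m(s(m-s))^{-1/2}ds\le\pi$. The sum is thus at most $2+\sqrt{\pi m/2}\le4\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $J(u)$ be the set of $\eta\in I$ such that $F_\eta(u)\le0.35$ and $\|\nabla F_\eta(u)\|\le\eps$. Suppose that it contains some $\eta$. Since $\risk_\eta>0.3464$, we have $\lambda\|u\|^2\le0.0036$, and
\[
\|\nabla\risk_\eta(u)\|\le\eps+2\lambda\|u\|\le\bar\eps .
\]
Prop.~\ref{prop:gain} gives $\|\nabla_uf(3,u)\|\ge\Gamma(\bar\eps)^{\tau-1}/40$. By~\eqref{eq:diff}, the diameter of $J(u)$ is at most $160\,\eps\,\Gamma(\bar\eps)^{-(\tau-1)}$. Lemma~\ref{lem:coin} gives the result with $C=32000/c_1$.
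\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For (i), we have $F_\eta(u^0)\le0.35$, so Theorem~\ref{thm:main} applies to $\eps$-solutions and gives the lower bound. The upper bound is Theorem~\ref{thm:upper}, since $F(u^0)$ is bounded uniformly over the distributions considered.

For (ii), apply Theorem~\ref{thm:main} with $\lambda=0$ and $\eps=n^{-1/(2\tau)}/\log^2n$. The probability that both alternatives fail is $\mathcal O(\log^{-2}n)$, with a constant that depends on $\tau$. This is summable over $n=2^j$. The Borel--Cantelli lemma and Fubini's theorem conclude the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plain}]
For the initial point, take $z_1(x)=x-3$ and choose the layers $t\ge2$ as the layers $t\ge3$ in the proof of Lemma~\ref{lem:init}.

Now let $\risk'_\eta(u)\le0.35$ and $\|u\|\le M$. The proof of Lemma~\ref{lem:level} gives $|f(3)|<1$, $f(2)<-3$ and $f(4)>3$. We may assume that $w_2,\ldots,w_\tau>0$, and then $w_1>0$. The affine function $z_1$ is increasing and satisfies~\eqref{eq:doubling} with $c=1/2$. Lemma~\ref{lem:koebe} holds for all $t\ge1$.

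The proof of Lemma~\ref{lem:sharpen} therefore applies with $(z_1,\Phi_1)$ in place of $(\psi,\Phi_2)$, using the direction in the coordinates $(\beta_{t-1},w_t)$ for every $t\ge2$. The gains are now $\kappa_t=w_t(1-\tanh^2z_{t-1}(3))$ for all $t\ge2$, and their product is $G=\partial f(3)/\partial\beta_1$. As in~\eqref{eq:width}, $1/s_*\le25w_1G\le25M^\tau$. If $\|\nabla\risk'_\eta(u)\|\le\eps$, we get
\[
1+\kappa_t\ge\frac c{\tau^2\eps\log^2M}\qquad\text{for }t=2,\ldots,\tau .
\]
If $C$ is large enough, the assumption on $\eps$ makes the right-hand side at least $2$. Then $G\ge(c/(2\tau^2\eps\log^2M))^{\tau-1}$. Identity~\eqref{eq:diff} also holds for $\risk'_\eta$, and we conclude with Lemma~\ref{lem:coin} as above.
\end{proof}

\subsection{Gradient descent}
\begin{lemma}\label{lem:curv}
If $\risk_\eta(u)\le0.347$ and $G(u)\ge C$, then $L(u)\ge c\,G(u)^2$.
\end{lemma}
\begin{proof}
Normalize the signs as in Appendix~C and let $e$ be the unit vector of the coordinate $\omega_1$. Moving along $e$ does not change $\Phi_2$. For $|s|\le1$ we have $|\omega_1+s|\le2$, so the derivative of $z_2(3)$ along $e$ at $u+se$ is at least $3v_1\sech^2(6)$. By Lemma~\ref{lem:koebe}, the increasing function $s\mapsto f(3,u+se)$ has derivative at least $cG(u)$ on $[-1,1]$ wherever its value lies in $[-2,2]$.

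Let $s_0=2/(cG(u))$, which is at most $1$ if $C$ is large enough. Since $|f(3,u)|<1$, we get $|f(3,u\pm s_0e)|\ge1$. By Lemma~\ref{lem:level}, $\risk_\eta(u\pm s_0e)>0.35$. Therefore
\[
L(u)s_0^2\ge\risk_\eta(u+s_0e)+\risk_\eta(u-s_0e)-2\risk_\eta(u)\ge0.006 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gd}]
All iterates have risk at most $0.347$. Write $g_k=\nabla\risk_\eta(u^k)$, $R=\Gamma(\eps)$ and $\theta=4/(\alpha R)$. Since $G(u)\le\|u\|^{\tau-1}$, Prop.~\ref{prop:gain}(iii) gives $\|u^K\|\ge R$. For small $\eps$ we have $\|u^0\|\le R/2$, so the first $K$ steps have total length at least $R/2$.

The descent condition gives $\sum_k\gamma_k\|g_k\|^2\le1/\alpha$. The steps with $\|g_k\|>\theta$ thus have total length at most $1/(\alpha\theta)=R/4$. At each other step, if $\eps$ is small enough, Prop.~\ref{prop:gain}(iii) and Lemma~\ref{lem:curv} give $L(u^k)\ge c\,\Gamma(\theta)^{2\tau-2}$. Such a step has length at most $C\theta\,\Gamma(\theta)^{-(2\tau-2)}$. Hence
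\[
K\ge c\,\frac R\theta\,\Gamma(\theta)^{2\tau-2}.
\]
Up to constants that depend on $\tau$ and $\alpha$, the ratio $R/\theta$ is $\eps^{-2}\log^{-4}(1/\eps)$ and $\Gamma(\theta)$ is $\eps^{-1}\log^{-4}(1/\eps)$. The result follows.
\end{proof}

\subsection{Exact oracles}
\begin{fact}[{\cite[Theorem~2, first-order smoothness]{carmon}}]\label{fact:carmon}
Let $\eps'>0$, and consider a randomized algorithm that queries the value and all the derivatives of a function. There are a dimension $d$ and an infinitely differentiable, $1$-smooth function $H:\reals^d\to\reals$ with $H(0)-\inf H\le1$ such that, with probability at least $1/2$, none of the first $\lfloor c/\eps'^2\rfloor$ query points satisfies $\|\nabla H\|\le\eps'$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\eps\le1/3$ and let $H$ be any function in the class of Fact~\ref{fact:carmon}. After one query we can shift it so that $H(0)=1$ and $H\ge0$. Then $\|\nabla H\|^2\le2H$, so $\tilde H=\sqrt{1+H}$ is $1$-Lipschitz continuous and $1$-smooth.

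Choose an even, infinitely differentiable function $\rho\ge0$ such that
\[
\rho\ge4\tau\ \text{ on }[-1,1],\qquad\rho(2)\le4,\qquad\rho'\le-3\eps\ \text{ on }[1,1/\eps],\qquad|\rho'|,|\rho''|\le C\tau .
\]
This is possible because a slope of $-3\eps$ on $[2,1+1/\eps]$ accounts for a decrease of less than $3$.

Consider the chain with parameters $u_1=v\in\reals^d$ and $u_t=w_t\in\reals$ for $t\ge2$, identity activations, $x_1=(v;v)$, and layers
\[
(z;v;w_2;\ldots;w_{t-1})\longmapsto(w_tz;v;w_2;\ldots;w_t),\qquad t=2,\ldots,\tau .
\]
These layers are bi-affine. The output is $(Wv;v;w_2;\ldots;w_\tau)$, where $W=w_2\cdots w_\tau$. We choose the loss so that
\[
F(u)=\tilde H(Wv)+2\eps\sqrt{1+\|v\|^2}+\sum_{t=2}^\tau\rho(w_t).
\]
The initial point is $v=0$, $w_t=2$, at which $F(u^0)<4\tau$. The assumptions hold with a constant $A$ that depends only on $\tau$. Each query to $F$ can be answered with one query to $H$.

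Let $u$ be an $\eps$-solution and put $g=W\nabla\tilde H(Wv)$. The condition $F(u)<4\tau$ gives $|w_t|>1$ for all $t$, and $\tilde H(Wv)\le4\tau$. Stationarity in $v$ reads
\[
\Big\|g+\frac{2\eps v}{\sqrt{1+\|v\|^2}}\Big\|\le\eps .
\]
It implies $\|g\|\le3\eps$ and $\langle g,v\rangle\le\eps\|v\|-2\eps\|v\|^2/\sqrt{1+\|v\|^2}\le\eps$. If $|w_t|\le1/\eps$ for some $t$, then
\[
w_t\,\frac{\partial F}{\partial w_t}=\langle g,v\rangle+w_t\rho'(w_t)\le\eps-3\eps|w_t|\le-2\eps|w_t|,
\]
which contradicts stationarity in $w_t$. Hence $|W|\ge\eps^{-(\tau-1)}$, and
\[
\|\nabla H(Wv)\|=2\tilde H(Wv)\,\|g\|/|W|\le24\,\tau\eps^\tau .
\]
An algorithm that finds an $\eps$-solution with $N$ calls thus queries a $24\tau\eps^\tau$-stationary point of $H$ within $N+2$ queries. Fact~\ref{fact:carmon} gives $N+2\ge c\,\tau^{-2}\eps^{-2\tau}$.
\end{proof}

\end{document}
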